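\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}\newcommand{\Z}{\mathbb Z}\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}\newcommand{\F}{\mathbb F}\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\boldsymbol\alpha}\newcommand{\bt}{\mathbf t}\newcommand{\bw}{\boldsymbol\omega}
\DeclareMathOperator{\rank}{rank}
\newcommand{\sketch}{\noindent\emph{Proof sketch.} }
\title{How Many Gates Can Trainable Frequencies Save?\\
A Harmonic Law and a Binary Limit for Quantum Fourier Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A quantum model with $E$ Pauli encoding gates has up to $3^E$ Fourier frequencies, all controlled by the same $E$ prefactors. It can
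therefore cover $m$ target frequencies in a band of width $N$ with one trained gate per frequency, or with a fixed ternary grid of about
$L=\log_3N$ gates. We determine the optimal number of gates for random targets, including the leading constant. Placing $m$ random
frequencies to unit resolution takes $(1+o(1))\,mL/(m+L)$ prefactors. The two obvious costs thus combine as $1/E=1/m+1/L$, and at $m=L$
shared prefactors save half of the gates. The proof compares two ways of revealing information about a random ternary matrix, using
entropic sumset inequalities and the reverse Minkowski theorem. We then ask for a fit of the target, scaled to $[-1,1]$, by an arbitrary
re-uploading circuit with ancillas. If the norm of the observable may be a large constant times $\max\{1,\sqrt{m/\log N}\}$, the same
harmonic law gives the gate count. With a bounded observable there is a transition. For $m\ll\log N$, one gate per fitted frequency is
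optimal. For $m\gg\log N$, every circuit with at most $(1-\eta)\log_2N$ encoding gates has $R^2\le o(1)$, whatever its prefactors and
ansatz, while a fixed binary encoding with $(1+o(1))\log_2N$ gates has $R^2\to1$. In this regime the ternary grid fails, although its
frequencies suffice, and training the prefactors saves nothing to leading order. The results are asymptotic and concern the best
parameters, not how to find them.
\end{abstract}

\section{Introduction}

The output of an angle-encoded circuit is a finite Fourier sum whose frequencies are the signed subset sums of the prefactors of its
encoding gates~\cite{schuld}. There are two standard ways to keep the number of these gates small. Ternary prefactors cover a band of
width $N$ with about $\log_3N$ gates~\cite{shin,peters}. Trainable prefactors~\cite{jaderberg} can follow the target, so that $m$ gates
are enough for $m$ frequencies. Poppel et al.~\cite{poppel} combine the two by training from the ternary grid, and they meet two
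obstacles when the target has many frequencies. First, the model frequencies share their prefactors and cannot be moved one at a time.
Second, the circuit does not reach the coefficients of a good fit even when its frequencies admit one. Their theory treats an isolated
frequency, and both obstacles are studied by experiment. We ask what remains of them when all parameters are chosen optimally.

As in~\cite{poppel}, a frequency together with its coefficient is called a \emph{line}. Our targets have $m$ lines of equal amplitude,
with random phases and random frequencies in $[0,N]$, and we write $L=\log_3N$. The contributions are:
\begin{itemize}[leftmargin=1.2em,itemsep=2pt,topsep=3pt]
\item \emph{A harmonic law for shared prefactors} (Section~\ref{sec:place}, Theorem~\ref{thm:place}). The least number of prefactors that
puts a model line within unit distance of every target line is $(1+o(1))\,mL/(m+L)$. For $m$ of order $L$, this beats both standard
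constructions by a constant factor.
\item \emph{The gate count of a fit} (Section~\ref{sec:large}, Theorem~\ref{thm:large}). If the observable may be large enough, reaching
$R^2=\rho$ takes $(1+o(1))\,\rho mL/(\rho m+L)$ encoding gates. One encoding layer attains this, and re-uploading does not improve it.
\item \emph{A binary limit for bounded observables} (Section~\ref{sec:small}, Theorem~\ref{thm:small}). With a Pauli readout and
$m\gg\log N$, any fixed positive $R^2$ takes $(1+o(1))\log_2N$ encoding gates. This is $1.58$ times the size of the ternary grid, which
therefore explains a vanishing share of the target, even with optimally trained prefactors.
\item \emph{The value of training the frequencies} (Section~\ref{sec:value}). Compared with the best encoding chosen without seeing the
target, training divides the gate count by $1+L/(\rho m)$ in the first regime and by $1$ in the second.
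\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the model. Statements in the main text are followed
by sketches, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related work}
\label{sec:related}

\paragraph{Spectra of fixed and trainable encodings.} Shin et al.~\cite{shin} show that ternary prefactors give the largest spectrum
available from a given number of Pauli gates. Poppel et al.~\cite{poppel} express the placement of several lines as a linear system
whose matrix consists of their digits. They note that solvability for all offsets needs $m\le E$, and they find numerically that
approximate placement can exceed this bound. Theorem~\ref{thm:place} says by how much, when the digits are free as well. Liu and
Pira~\cite{liu} bound the depth needed to imitate a tunable circuit with a single fixed prefactor, in terms of the accuracy. We allow
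the fixed model arbitrary prefactors and study the dependence on the band and on the number of lines.

\paragraph{Constraints on the coefficients.} Mhiri et al.~\cite{mhiri} relate the variance of a coefficient under a random ansatz to
the redundancy of its frequency. Sulimov and Lehmann~\cite{sulimov} prove ceilings on individual coefficients when the first upload acts
on a product state. Theorem~\ref{thm:small} allows entangled inputs and arbitrary unitaries, and it constrains the target coefficients
jointly. Its first step comes from Ambainis et al.~\cite{ambainis}, who bound the correlation of a query algorithm with a random Boolean
function by the norm of a truncated Fourier matrix. Here the truncation depends on real prefactors that are chosen after the target is
known, and the target may have only slightly more than $\log N$ lines.

\paragraph{Sets generated by subset sums.} Covering given numbers by the subset sums of few generators is NP-hard~\cite{collins}, and
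the signed version is one of the additive dimensions compared by Candela and Helfgott~\cite{candela}. Recovering the generators from
random sums is the hidden subset sum problem~\cite{nguyenstern}. We know of no earlier determination of the number of generators for a
random set whose size is proportional to the number of digits of its elements.

\paragraph{Tools.} We sharpen Odlyzko's bound on the points of a cube in a subspace~\cite{odlyzko} with the reverse Minkowski
theorem~\cite{regev} and the counting method of Hal\'asz and of Nguyen and Vu~\cite{halasz,nguyenvu}. The entropy argument uses sumset
inequalities from~\cite{kv,tao,ggmt}. Two further ideas come from Bayesian inference: extra observations weaken
correlations~\cite{montanari}, and one kind of observation can be traded for another along a path~\cite{barbier}.

\section{Model and problem setting}
\label{sec:setting}

\paragraph{Circuits and lines.} A circuit acts on any finite number of qubits. It consists of $E$ encoding gates
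$e^{-i\alpha_jx\sigma_j/2}$, with Pauli operators $\sigma_j$ and prefactors $\ba\in\R^E$, and of arbitrary unitaries that do not depend on
$x$. Splitting every encoding gate into its two eigenspaces shows that, up to a global phase, the final state is
\begin{equation}
\psi(x)=\sum_{\mathbf a\in\{0,1\}^E}e^{i(\mathbf a\cdot\ba)x}\,v_{\mathbf a},\qquad \|v_{\mathbf a}\|\le1,\quad\|\psi(x)\|=1 .
\label{eq:state}
\end{equation}
For an observable $M$ the output is
\begin{equation}
f(x)=\psi(x)^\dagger M\psi(x)=\sum_{\bt\in\{-1,0,1\}^E}c_{\bt}\,e^{i(\bt\cdot\ba)x}.
\label{eq:model}
\end{equation}
The model line with \emph{digits} $\bt$ has frequency $\bt\cdot\ba$. We call $\|M\|$ the \emph{gain}; a Pauli readout has gain one. As a
function of the $E$ gate angles, the output is bounded by the gain, and hence $|c_{\bt}|\le\|M\|$.

\begin{definition}[Placement number]
For $\bw\in\R^m$ and $\delta>0$, the \emph{placement number} $E_\delta(\bw)$ is the least $E$ for which there are $\ba\in\R^E$ and a
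\emph{digit matrix} $P\in\{-1,0,1\}^{m\times E}$ with $\|P\ba-\bw\|_\infty\le\delta$.
\end{definition}

\paragraph{Targets and fit.} Inputs lie in $[-\pi,\pi]$, where one resolution step is one frequency unit. We write $\langle w\rangle$ for
the average of a function $w$ over this window, and $\|w\|^2=\langle|w|^2\rangle$. The target is
\begin{equation}
h(x)=A\sum_{i=1}^m\cos(\omega_ix+\varphi_i),\qquad \max_{|x|\le\pi}|h(x)|=1,
\end{equation}
where the second condition defines $A>0$. The $\omega_i$ are uniform in $[0,N]$, the $\varphi_i$ are uniform in $[0,2\pi)$, and all are
independent. Equal amplitudes, random phases and this scaling follow the synthetic experiments of~\cite{poppel}. The fit is measured by
$R^2=1-\|f-h\|^2/\|h\|^2$.

\begin{definition}[Gate count]
For $K\ge1$ and $0<\rho<1$, the \emph{gate count} $E^\ast_{K,\rho}(h)$ is the least number of encoding gates of a circuit with gain at most
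$K$ and $R^2\ge\rho$. Prefactors, unitaries and observable may all depend on $h$.
\end{definition}

\noindent We use the abbreviations
\[
\Phi(m,L)=\frac{mL}{m+L},\qquad L=\log_3N,\qquad L_\delta=\log_3(N/\delta),\qquad K_0=\max\Bigl\{1,\sqrt{m/\log N}\Bigr\}.
\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one, and a random ratio is $1+o(1)$ if it tends to one in
probability. The total amplitude $mA$ is w.h.p.\ of order $K_0$ (Lemma~\ref{lem:target}). Entropies are in base $3$, and $\log$ is the
natural logarithm.

\section{Placement by shared prefactors}
\label{sec:place}

In this section $m$ and $L_\delta$ tend to infinity. Section~\ref{sec:count} gives the lower bound on the placement number. The other
three subsections show that it is attained.

\subsection{The counting bound}
\label{sec:count}

\begin{lemma}[Too few prefactors]\label{lem:count}
Fix $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. W.h.p., every subfamily of at least $\rho m$ of the frequencies $\omega_i$ has placement number
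greater than $(1-\varepsilon)\Phi(\rho m,L_\delta)$.
\end{lemma}

\sketch For a given digit matrix, $E$ of the frequencies determine the others up to a small error. Sum over the digit matrices (proof in
Appendix~\ref{app:place}).

For $\rho=1$ the bound compares numbers of ternary digits. The target has $mL_\delta$ of them, the prefactors have $EL_\delta$, and the digit
matrix has $mE$. The counts balance at $E=\Phi(m,L_\delta)$. The bound can only be sharp if few pairs $(P,\ba)$ have the same product, and
this depends on the arithmetic. Modulo $3$ it is false: a random $m\times L_\delta$ matrix has rank close to $\min\{m,L_\delta\}$, and no shorter
factorisation exists. The loss there comes from the many ternary bases of the column space of $P$.

\subsection{Ternary vectors in a subspace}

Fix $\theta\in(0,\frac12)$ and let $\theta\le E/m\le1-\theta$. Let $P$ be a uniformly random digit matrix, with columns
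$p_1,\dots,p_E\in\cT=\{-1,0,1\}^m$, and put
\[
\kappa=\frac{m}{m-E},\qquad\text{so that}\qquad E=\Phi(m,\kappa E).
\]

\begin{proposition}[Few ternary vectors]\label{prop:cube}
W.h.p., every subspace $V\subseteq\Q^m$ that contains the columns of $P$ satisfies
\begin{equation}
\log_3|V\cap\cT|\le\kappa\,(\dim V-E)+o(m),
\label{eq:cube}
\end{equation}
with an error term that does not depend on $V$.
\end{proposition}

\sketch Few short integer vectors are orthogonal to all columns of $P$, so the lattice $V\cap\Z^m$ has a large determinant. By the reverse
Minkowski theorem, its ternary vectors lie in few cosets of a sublattice with a small determinant. Comparing the determinants bounds the
rank of that sublattice (proof in Appendix~\ref{app:place}).

Odlyzko's argument gives the bound $\dim V$. Equation~\eqref{eq:cube} replaces it by the straight line that runs from $0$ at $\dim V=E$ to
$m$ at $\dim V=m$. The slope $\kappa$ of this line is what produces the harmonic law.

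\subsection{The entropy of the placed frequencies}
\label{sec:entropy}

We write frequencies with a fixed number $n$ of digits in a large prime base $q$ and ignore carries for the moment. By Bertrand's
postulate we can choose $q$ with
\[
\ell:=\log_3q=\kappa E/n+O(1).
\]
Let $z_1,z_2,\dots$ be uniform in $\F_q^E$, independent of each other and of $P$, and call $X_j=Pz_j\in\F_q^m$ a \emph{sample}. The vector
$z_j$ stands for one base-$q$ digit of all prefactors, and $X_j$ for the same digit of all placed frequencies. Let $\mathcal F_{ij}$ consist
of the first $\min\{i,E\}$ columns and the first $j$ samples, and define
\[
\Psi(i,j)=H(P\mid\mathcal F_{ij}),\qquad u(i,j)=\Psi(i,j)-\Psi(i+1,j),\qquad r(i,j)=\Psi(i,j)-\Psi(i,j+1).
\]
Thus $u$ is the information about $P$ in one more column, and $r$ is the information in one more sample.

\begin{lemma}[Exchange rate]\label{lem:exchange}
For fixed $n$, uniformly in integers $i\ge0$ and $j,s,R\ge1$,
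\[
u(i+s,j)\le\frac\kappa\ell\Bigl(r(i,j)+3R\,\bigl(r(i,j-1)-r(i,j)\bigr)\Bigr)+\frac{m^2}{Rs}+o(m).
\]
\end{lemma}

\sketch The sum of two samples is distributed as a sample. This forces the conditional law of the next sample to gain little entropy under
convolution. Independent draws of $P$ from its conditional law therefore span a space of dimension not much above $E+r/\ell$, and
Proposition~\ref{prop:cube} counts the columns available in that space (proof in Appendix~\ref{app:place}).

\begin{proposition}[Almost full entropy]\label{prop:entropy}
Let $n=k^{10}$ for a fixed integer $k\ge3$. With a constant $C$ that depends only on $\theta$,
\[
H(X_1,\dots,X_n)\ge\bigl(1-Ck^{-2}-o(1)\bigr)\,mn\ell .
\]
\end{proposition}

\sketch By Lemma~\ref{lem:exchange}, one sample is worth at least $\ell/\kappa\approx E/n$ columns. Start with all columns known, and trade them
for samples in $n$ steps. Then $P$ stays almost determined. The error terms telescope after averaging over shifts of this path (proof in
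Appendix~\ref{app:place}).

\subsection{The harmonic law}

\begin{theorem}[Placement number of random frequencies]\label{thm:place}
Let $m\to\infty$ and $N/\delta\to\infty$, at any relative rate. Then
\[
E_\delta(\bw)=(1+o(1))\,\frac{mL_\delta}{m+L_\delta}.
\]
\end{theorem}

\sketch A random linear map to slightly fewer digits turns the matrix $(X_1,\dots,X_n)$ into one that agrees with a uniform matrix in most
rows, and it preserves the factor $P$. The carries cost $O(\log m)$ further prefactors, and each remaining row gets a prefactor of its own
(proof in Appendix~\ref{app:place}).

At $m=L_\delta$, one gate per line and the ternary grid both use about $L_\delta$ gates, and half as many suffice. With $90\%$ of the gates of
the ternary grid, a circuit can place about $9L_\delta$ random lines, ten for each prefactor.

\section{From placement to the fit}
\label{sec:fit}

A fit also needs the right coefficients, and these are limited by the gain. Throughout this section $\rho\in(0,1)$ is fixed, $N\to\infty$,
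$m\to\infty$ and $m=o(N/\log N)$.

\subsection{Sufficient gain}
\label{sec:large}

\begin{theorem}[Harmonic law for the fit]\label{thm:large}
There is an absolute constant $C$ with the following property. If $CK_0\le K\le N$, or if $m=o(\log N)$ and $1\le K\le N$, then
\[
E^\ast_{K,\rho}(h)=(1+o(1))\,\frac{\rho mL}{\rho m+L}.
\]
The upper bound is attained with a single layer of encoding gates.
\end{theorem}

\sketch An ancilla register selects one placed line at random, which realises their sum with gain at most $mA$. Conversely, a target line
that is far from all model lines contributes its whole energy to the error, so about $\rho m$ lines must be placed (proof in
Appendix~\ref{app:fit}).

\subsection{Bounded gain}
\label{sec:small}

\begin{theorem}[Binary limit]\label{thm:small}
Let $K\ge1$, $K=o(K_0)$ and $K=N^{o(1)}$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item For every fixed $\eta\in(0,1)$, w.h.p.\ all circuits with gain at most $K$ and at most $(1-\eta)\log_2N$ encoding gates have $R^2\le o(1)$.
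\item W.h.p.\ there is a circuit with gain at most one, prefactors $1,2,4,\dots$ and $\lceil\log_2(N\log^2N)\rceil$ encoding gates that has $R^2=1-o(1)$.
\end{enumerate}
In particular, $E^\ast_{K,\rho}(h)=(1+o(1))\log_2N$.
\end{theorem}

\sketch The state in Eq.~\eqref{eq:state} has at most $2^E$ frequencies. Join two of them if their difference is near a target line. The
correlation of $f$ with $h$ is bounded by the norm of a weighted adjacency matrix of this graph. If $m$ is at most a small power of $N$,
then for all prefactors at once, deleting $O(\log N)$ target lines leaves a bounded number of lines at each vertex. For larger $m$, the
random phases make the norm small. Part~(b) is phase estimation~\cite{cleve} (proof in Appendix~\ref{app:fit}).

Thus the $3^E$ frequencies of the output decide which lines a circuit can place. The $2^E$ frequencies of the state decide whether, at
bounded gain, it can carry many of them together.

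\subsection{Trained against fixed prefactors}
\label{sec:value}

\begin{corollary}[Gain one]\label{cor:pauli}
\[
E^\ast_{1,\rho}(h)=(1+o(1))\begin{cases}\rho m&\text{if }m/\log N\to0,\\ \log_2N&\text{if }m/\log N\to\infty.\end{cases}
\]
In the second case, w.h.p.\ no training of a gain-one circuit with $(1+o(1))\log_3N$ encoding gates reaches $R^2\ge\rho$.
\end{corollary}

\noindent This is the case $K=1$ of Theorems~\ref{thm:large} and~\ref{thm:small}.

\begin{corollary}[Fixed prefactors]\label{cor:fixed}
Suppose that the prefactors must be chosen independently of the target. The least number of encoding gates with which $R^2\ge\rho$ is
attainable w.h.p.\ is $(1+o(1))L$ under the assumptions of Theorem~\ref{thm:large}, and $(1+o(1))\log_2N$ under those of
Theorem~\ref{thm:small}.
\end{corollary}

\sketch A fixed spectrum with $N^{1-\varepsilon}$ lines is far from almost all target lines. The ternary and binary grids give the upper bounds
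(proof in Appendix~\ref{app:fit}).

\section{Discussion}

\paragraph{What training the frequencies saves.} The answer depends on the ratio of the number of lines to the logarithm of the band. If the
ratio tends to zero, the gate count falls by an unbounded factor. If it is of order one, and the gain is a large enough constant, the factor
is $1+L/(\rho m)$. To obtain this factor the lines must share prefactors, so sharing is a resource as well as a constraint. If the ratio
tends to infinity, a fixed grid is optimal to leading order: the ternary grid when the gain is sufficient, and the binary grid when it is bounded.

\paragraph{Consequences for design.} A least-squares fit on the lines of an encoding can be a poor guide to what the circuit expresses. For
$m\gg\log N$, a ternary grid with $(1+o(1))L$ gates spans an almost perfect fit, while no ansatz with a Pauli readout explains a fixed share
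of the target. There are two remedies. One is to use $58\%$ more encoding gates. The other is to multiply the readout by a factor of order
$\sqrt{m/\log N}$, which multiplies the shot noise by the same factor.

\paragraph{Limitations.} The targets are one-dimensional and random, with equal amplitudes. We do not prove the harmonic law for worst-case
frequencies. Only encoding gates are counted. All statements are asymptotic, so they do not decide whether the shortfall seen on four qubits
in~\cite{poppel} comes from expressivity or from optimisation. For $m$ at least of order $\log N$, we leave open the leading constant when
$K/K_0$ is a small constant, and also when $K=o(K_0)$ grows like a power of $N$.

\paragraph{Conclusion.} For random targets, the optimal use of shared prefactors obeys $1/E=1/m+1/\log_3N$ to leading order, and a bounded
readout raises the cost of many lines to $\log_2N$. The prefactors of Theorem~\ref{thm:place} come from an existence proof. Whether
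gradient training, or any algorithm that runs in time polynomial in $m$ and $\log N$, can find such prefactors remains open.

\appendix
\section{Proofs}
\label{app:proofs}

Appendix~\ref{app:aux} states the published results that we use and the basic properties of the target. Appendices~\ref{app:place}
and~\ref{app:fit} then follow the order of the main text. Table~\ref{tab:notation} collects the recurring symbols. The letters $c$ and $C$
denote positive constants that may change from line to line.

\begin{table}[h]\centering\small
\caption{Recurring notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$m$, $N$, $A$ & number of target lines, band, amplitude of one line\\
$E$, $K$, $\rho$ & number of encoding gates, bound on the gain, required $R^2$\\
$P$, $\cT$, $\kappa$ & digit matrix, the cube $\{-1,0,1\}^m$, the slope $m/(m-E)$\\
$q$, $n$, $\ell$ & prime base, number of base-$q$ digits, $\log_3q$\\
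$g_I$ & $\sum_{i\in I}\cos(\omega_ix+\varphi_i)$ for $I\subseteq[m]$, so that $h=Ag_{[m]}$\\
$\widehat w(\xi)$ & the window average $\langle w(x)e^{-i\xi x}\rangle$\\
$\|y\|_{\R/\Z}$ & distance from $y$ to the nearest integer\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Auxiliary results}
\label{app:aux}

The determinant of a lattice is its covolume in its own span, and the zero lattice has determinant one. We use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em,itemsep=2pt]
\item \emph{Reverse Minkowski theorem}~\cite{regev}. If a lattice $\Lambda$ has rank at most $m$ and all its sublattices have determinant at
least one, then $\sum_{y\in\Lambda}e^{-\pi t^2\|y\|^2}\le3/2$ for $t=10(\log m+2)$.
\item \emph{Orthogonal lattices}~\cite{schmidt}. For a rational subspace $V$, $\det(V\cap\Z^m)=\det(V^\perp\cap\Z^m)$.
\item \emph{Cube sections}~\cite{vaaler}. A $d$-dimensional linear subspace meets $[-\frac12,\frac12]^m$ in a set of $d$-volume at least one.
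\item \emph{Entropic Balog--Szemer\'edi--Gowers lemma} (\cite[Lemma~A.2]{ggmt}, after~\cite{tao}). For laws $\mu,\mu'$ on a finite abelian
group, put $d[\mu;\mu']=H(Y-Y')-\frac12H(Y)-\frac12H(Y')$ with $Y\sim\mu$ and $Y'\sim\mu'$ independent. For any pair $(U,U')$ with sum $Z$,
\[
\sum_z\Pr[Z=z]\;d\bigl[(U\mid Z=z);(U'\mid Z=z)\bigr]\le3I(U;U')+2H(Z)-H(U)-H(U').
\]
\item \emph{Kaimanovich--Vershik inequality}~\cite{kv}. For independent, identically distributed $Y_0,\dots,Y_R$ in a finite abelian group,
$H(Y_0+\dots+Y_R)\le H(Y_0)+R\,\bigl(H(Y_0+Y_1)-H(Y_0)\bigr)$.
\item \emph{Matrix Rademacher series}~\cite{tropp}. For Hermitian $d\times d$ matrices $B_i$ with $\|\sum_iB_i^2\|\le\sigma^2$ and independent
uniform signs $\epsilon_i$, $\Pr[\|\sum_i\epsilon_iB_i\|\ge t]\le2d\,e^{-t^2/(2\sigma^2)}$.
\end{enumerate}

\begin{lemma}[Properties of the target]\label{lem:target}
Let $m\to\infty$ and $m=o(N/\log N)$. W.h.p.\ the following hold.
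\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item For each fixed smooth $w$, uniformly in $I,I'\subseteq[m]$, $\langle wg_Ig_{I'}\rangle=\frac12\langle w\rangle|I\cap I'|+o(m)$.
\item $cK_0\le mA\le CK_0$ and $\max_{|x|\le\pi}|h'(x)|\le CN$, with absolute constants.
\item If $m=o(\log N)$, then $mA=1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integration by parts gives $|\widehat w(\xi)|\le C_w/(1+|\xi|)$. For all $I,I'$, the error is therefore at most $C_w$ times
\[
\sum_{i\ne j}\frac1{1+|\omega_i-\omega_j|}+\sum_{i,j}\frac1{1+\omega_i+\omega_j}.
\]
This sum has expectation $O(m^2\log N/N)=o(m)$.

(ii) This is an estimate of Salem--Zygmund type~\cite{salem}. Put $g=g_{[m]}$, and note that $m/K_0=\min\{m,\sqrt{m\log N}\}$. At each point,
$g$ and $g'/N$ are sums of $m$ independent centred variables in $[-1,1]$, and both functions are $N^2$-Lipschitz. Hoeffding's inequality on a net
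of spacing $N^{-3}$ bounds both by $Cm/K_0$ on the window.

For the lower bound on $\max|g|$, take the points $x_l=-\pi+2\pi l/N$ with integer $0\le l\le N$. The phase vectors
$(\omega_ix_l+\varphi_i)_{i\le m}$ are uniform modulo $2\pi$. They are pairwise independent, because $\omega_i(x_l-x_{l'})$ is uniform modulo
$2\pi$ for $l\ne l'$. By Chebyshev's inequality, a given set of phase vectors of probability at least $N^{-1/2}$ w.h.p.\ contains one of them.
Split $[m]$ into $k=\min\{m,\lfloor c'\log N\rfloor\}$ blocks of size at least $m/(2k)$. By symmetry and the Paley--Zygmund inequality, the sum
over a block exceeds $c\sqrt{m/k}$ with probability at least an absolute $c_0>0$. For small $c'$ we have $c_0^k\ge N^{-1/2}$, so
$\max|g|\ge c\sqrt{mk}\ge cm/K_0$. Since $A=1/\max|g|$, both claims follow.

(iii) For fixed $\varepsilon\in(0,1)$, all phases are within $\pi\varepsilon$ of zero with probability $\varepsilon^m\ge N^{-1/2}$. The same argument gives
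$m\cos(\pi\varepsilon)\le\max|g|\le m$.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:place}}
\label{app:place}

In this subsection constants may depend on $\theta$. Terms $o(\cdot)$ refer to $m\to\infty$ with $n$ fixed.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $m'=\lceil\rho m\rceil$ and $E=\lfloor(1-\varepsilon)\Phi(m',L_\delta)\rfloor$. Since zero prefactors may be added, it suffices to exclude that exactly
$E$ prefactors place $m'$ of the frequencies. Fix these frequencies' indices and a digit matrix $P\in\{-1,0,1\}^{m'\times E}$, of rank $d\le E$.
Take the $d$ rows of a $d\times d$ minor of largest absolute value. By Cramer's rule, every other row is a combination of them with coefficients
in $[-1,1]$. If $P$ places the frequencies, each of the other $m'-d$ frequencies is thus within $(E+1)\delta$ of a fixed linear function of
the $d$ selected ones. This has probability at most $\bigl((2E+2)3^{-L_\delta}\bigr)^{m'-E}$. There are at most $2^m3^{m'E}$ choices, so the
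base-$3$ logarithm of the total probability is at most
\[
m+E(m'+L_\delta)-m'L_\delta+m'\log_3(2E+2)\le-\varepsilon m'L_\delta+O(m\log L_\delta)\to-\infty.\qedhere
\]
\end{proof}

The next lemma is proved by the level-set method of~\cite{halasz,nguyenvu}.

\begin{lemma}[Short vectors orthogonal to $P$]\label{lem:kernel}
Let $B=m^{E/(2(m-E))}$. W.h.p.\ at most $(\log m)^{2m}$ vectors $y\in\Z^m$ satisfy $\|y\|_\infty\le B$ and $y^{\mathsf T}P=0$.
\end{lemma}

\begin{proof}
Note that $B\le m^C$. Let $\beta(y)=\Pr[y\cdot p_1=0]$. We first show that, for $1/(B\sqrt m)\le\beta\le1$,
\begin{equation}
\#\{y\in\Z^m:\|y\|_\infty\le B,\ \beta(y)\ge\beta\}\le(C\log m)^m\Bigl(1+\frac1{\beta\sqrt m}\Bigr)^m.
\label{eq:lo}
\end{equation}

\emph{A level set.} Let $Q=\lceil3mB\rceil$ and $\Theta=\{0,1/Q,\dots,(Q-1)/Q\}$. For $y$ counted in Eq.~\eqref{eq:lo}, Fourier inversion modulo $Q$ gives
\[
\beta\le\frac1Q\sum_{\xi\in\Theta}\prod_i\frac{|1+2\cos2\pi\xi y_i|}3\le\frac1Q\sum_{\xi\in\Theta}\exp\Bigl(-c\sum_i\|\xi y_i\|_{\R/\Z}^2\Bigr).
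\]
Hence, for a large constant $C_1$, the set $S=\{\xi\in\Theta:\sum_i\|\xi y_i\|_{\R/\Z}^2\le C_1\log m\}$ has at least $\beta Q/2$ elements. Let
$\Gamma$ be the set of residues $a$ modulo $Q$ for which the mean of $\cos2\pi\xi a$ over $\xi\in S$ is at least $1/2$. Parseval's identity gives
$|\Gamma|\le4Q/|S|\le8/\beta$.

\emph{A short description.} By Hoeffding's inequality and a union bound over $a$, there are $\xi_1,\dots,\xi_d\in S$, with $d=\lceil C\log m\rceil$,
such that $\frac1d\sum_l\cos2\pi\xi_la<3/4$ for all $a\notin\Gamma$. Put
\[
|a|_\ast=\Bigl(\frac1d\sum_l\|\xi_la\|_{\R/\Z}^2\Bigr)^{1/2},\qquad k=\Bigl\lfloor\frac{\sqrt m}{\log m}\Bigr\rfloor,\qquad
\mathcal A=\Bigl\{a\in\Z:|a|\le B,\ |a|_\ast\le\frac1{9k}\Bigr\}.
\]
The function $|\cdot|_\ast$ is subadditive. If $|a|_\ast\le1/9$, then $\frac1d\sum_l\cos2\pi\xi_la\ge1-2\pi^2/81>3/4$, so the residue of $a$ is in $\Gamma$.
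The $k$-fold sumset of $\mathcal A$ lies in $[-kB,kB]$ and therefore injects into $\Gamma$. Like every $k$-fold sumset of integers, it has at least
$k(|\mathcal A|-1)$ elements. Thus $|\mathcal A|\le1+8/(\beta k)$. Moreover $\sum_i|y_i|_\ast^2\le C_1\log m$, so at most
$81k^2C_1\log m=O(m/\log m)$ coordinates of $y$ lie outside $\mathcal A$.

We specify $y$ by the points $\xi_l$, which determine $\mathcal A$, by the positions and values of the exceptional coordinates, and by the other
coordinates. The number of possibilities is at most
$Q^d\,2^m(2B+1)^{O(m/\log m)}(1+8/(\beta k))^m$. This proves Eq.~\eqref{eq:lo}.

\emph{First moment.} The expected number of vectors in the lemma is $\sum_{\|y\|_\infty\le B}\beta(y)^E$. By the choice of $B$, the terms with
$\beta(y)\le1/(B\sqrt m)$ contribute at most $(3B)^m(B\sqrt m)^{-E}=3^m$. Divide the other terms into $O(\log m)$ ranges $\beta\le\beta(y)<2\beta$. By
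Eq.~\eqref{eq:lo}, each range contributes at most $(C\log m)^m\max\{1,\beta^{E-m}m^{-m/2}\}$, and
$\beta^{E-m}m^{-m/2}\le(B\sqrt m)^{m-E}m^{-m/2}=1$. The expectation is thus at most $(C\log m)^m$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Assume the conclusion of Lemma~\ref{lem:kernel}. Replacing $V$ by the span of $V\cap\cT$, we may assume that ternary vectors span $V$. Let
$d=\dim V$ and $\Lambda=V\cap\Z^m$.

\emph{The determinant is large.} By (F3), the real span of $V^\perp$ meets $[-B/2,B/2]^m$ in a set of volume at least $B^{m-d}$. By (F2) and
averaging, some translate of this set contains at least $B^{m-d}/\det\Lambda$ points of $V^\perp\cap\Z^m$. Subtracting one of these points from all
of them gives vectors counted in Lemma~\ref{lem:kernel}. Hence
\begin{equation}
\det\Lambda\ge B^{m-d}(\log m)^{-2m}.
\label{eq:detlow}
\end{equation}

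\emph{A dense sublattice.} Put $D=\log^2m$. Let $W$ minimise $D^{-\rank W}\det W$ over all sublattices of $\Lambda$, including the zero lattice.
The minimum exists because squared determinants are positive integers. Write $w=\rank W$. By minimality, $\det W\le D^w$, and $W$ contains every
point of $\Lambda$ in its span. Let $\Lambda'$ be the projection of $\Lambda$ orthogonal to $W$. A sublattice $\Lambda''\subseteq\Lambda'$ has a preimage in $\Lambda$
of rank $w+\rank\Lambda''$ and determinant $\det W\det\Lambda''$. Minimality therefore gives $\det\Lambda''\ge D^{\rank\Lambda''}$.

By (F1) for $\Lambda'/D$, the number of points of $\Lambda'$ of norm at most $\sqrt m$ is at most $\frac32e^{\pi t^2m/D^2}=e^{o(m)}$. Thus
$V\cap\cT$ lies in $e^{o(m)}$ cosets of $W$. A point of a coset is determined by $w$ suitable coordinates, so each coset contains at most
$3^w$ ternary vectors. We obtain
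\begin{equation}
\log_3|V\cap\cT|\le w+o(m).
\label{eq:w}
\end{equation}

\emph{Its rank.} Adding $d-w$ suitable ternary vectors to $W$ generates a sublattice of $\Lambda$ of full rank. Hence
$\det\Lambda\le(\log m)^{2m}m^{(d-w)/2}$. Compare this with Eq.~\eqref{eq:detlow} and take logarithms to base $m$:
\[
d-w\ge\frac{(m-d)E}{m-E}-O\Bigl(\frac{m\log\log m}{\log m}\Bigr).
\]
Since $d-(m-d)E/(m-E)=\kappa(d-E)$, Eq.~\eqref{eq:w} gives the claim.
\end{proof}

\begin{lemma}[Reduction modulo $q$]\label{lem:modq}
W.h.p., Eq.~\eqref{eq:cube} also holds for all subspaces $V\subseteq\F_q^m$ that contain the columns of $P$. In particular, the rank of $P$ over
$\F_q$ satisfies $\Ex[\rank P]\ge E-o(m)$.
\end{lemma}

\begin{proof}
Let $d'$ be the dimension of the rational span of the ternary vectors whose reductions lie in $V$. These vectors have a nonzero $d'\times d'$
minor, of absolute value at most $m^{m/2}$. The corresponding matrix has rank at most $\dim V$ modulo $q$. If $d'>\dim V$, its Smith normal form
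shows that $q^{d'-\dim V}$ divides the minor. As $\log q$ is of order $m/n$, we get $d'\le\dim V+O(n\log m)$. Now apply
Proposition~\ref{prop:cube} to the rational span. For the last claim take $V$ to be the column space of $P$, and use that the left side of
Eq.~\eqref{eq:cube} is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
All ranks and spans are over $\F_q$. Given $P$, the samples are independent and uniform on its column space. Therefore
\begin{equation}
r(i,j)=H(X_{j+1}\mid\mathcal F_{ij})-\ell\,\Ex[\rank P]\in[0,m\ell].
\label{eq:r}
\end{equation}
Since the samples are exchangeable given $P$,
\[
\Delta(i,j):=r(i,j-1)-r(i,j)=I(X_j;X_{j+1}\mid\mathcal F_{i,j-1})\ge0 .
\]
Also $u(i,j)=H(p_{i+1}\mid\mathcal F_{ij})\le m$ for $i<E$, and $u(i,j)=0$ for $i\ge E$. The joint law of $P$ and the samples is invariant under
permutations of the columns, so $u$ is non-increasing in $i$. If $i+s\ge E$ there is nothing to prove. Assume $i+s<E$ and write $\mathcal F=\mathcal F_{ij}$.

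\emph{Small doubling.} Let $\mu_{\mathcal F}$ be the conditional law of $X_{j+1}$ given $\mathcal F$. It is invariant under negation. Put
$Z=X_j+X_{j+1}=P(z_j+z_{j+1})$. Jointly with $\mathcal F_{i,j-1}$, each of the pairs $(Z,X_j)$ and $(Z,X_{j+1})$ has the law of $(X_j,X_{j+1})$.
Apply (F4) to $(X_j,X_{j+1})$ conditionally on $\mathcal F_{i,j-1}$. The three entropies on its right side cancel. Both conditional laws on its
left side equal $\mu_{\mathcal F}$, with the value of $Z$ in place of that of $X_j$. Averaging gives
\begin{equation}
\Ex\bigl[d[\mu_{\mathcal F};\mu_{\mathcal F}]\bigr]\le3\Delta(i,j).
\label{eq:doubling}
\end{equation}

\emph{A common subspace.} Given $\mathcal F$, draw independent copies $P^0,\dots,P^R$ from the conditional law of $P$. Let $V_a$ be the span of the
columns of $P^0,\dots,P^a$. Draw $Y_a$ uniformly from the column space of $P^a$, independently for each $a$. Given $\mathcal F$, the $Y_a$ are
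independent with law $\mu_{\mathcal F}$. Given also all the $P^a$, their sum is uniform on $V_R$. Hence, by (F5), the symmetry of $\mu_{\mathcal F}$
and Eq.~\eqref{eq:doubling},
\[
\ell\,\Ex[\dim V_R]\le H(Y_0+\dots+Y_R\mid\mathcal F)\le H(X_{j+1}\mid\mathcal F)+3R\Delta(i,j).
\]
By Eq.~\eqref{eq:r}, $\Ex[\dim V_R]-E\le(r(i,j)+3R\Delta(i,j))/\ell$. The matrix $P^0$ is uniformly distributed, and $V_R$ contains its columns.
So Lemma~\ref{lem:modq} applies to $V_R$ outside an event of probability $o(1)$, on which both sides of Eq.~\eqref{eq:cube} are $O(m)$. This gives
\begin{equation}
\Ex\bigl[\log_3|V_R\cap\cT|\bigr]\le\frac\kappa\ell\bigl(r(i,j)+3R\Delta(i,j)\bigr)+o(m).
\label{eq:list}
\end{equation}

\emph{The next $s$ columns.} Choose $a\in\{1,\dots,R\}$ with $\Ex[\dim V_a-\dim V_{a-1}]\le m/R$. Given $V_{a-1}$, the space $V_a$ is specified by
the increase in dimension and that many ternary vectors. Thus $H(V_a\mid V_{a-1})\le\log_3(m+1)+m^2/R$. Let $T$ consist of columns
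$i+1,\dots,i+s$ of $P^a$. Given $\mathcal F$, it is independent of $V_{a-1}$, and its columns lie in $V_a\cap\cT\subseteq V_R\cap\cT$. By the
monotonicity of $u$,
\[
\begin{aligned}
s\,u(i+s,j)&\le H(T\mid\mathcal F)=H(T\mid\mathcal F,V_{a-1})\le H(V_a\mid V_{a-1})+H(T\mid V_a)\\
&\le\log_3(m+1)+\frac{m^2}R+s\,\Ex\bigl[\log_3|V_R\cap\cT|\bigr].
\end{aligned}
\]
Divide by $s$ and insert Eq.~\eqref{eq:list}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Put $b=\lceil E/n\rceil$, $R=k^6$ and $J=k^8$. Then $\kappa b/\ell=1+o(1)$. By the monotonicity of $u$ and Lemma~\ref{lem:exchange} with $s=Rb$,
\begin{equation}
\begin{aligned}
\Psi(i,j+1)-\Psi(i+b,j)&\le b\,u(i,j)-r(i,j)\\
&\le b\bigl(u(i,j)-u(i+Rb,j)\bigr)+3R\Delta(i,j)+\frac{m^2}{R^2}+o(m^2).
\end{aligned}
\label{eq:step}
\end{equation}
For shifts $\sigma\in\{0,\dots,J-1\}$ and $\tau\in\{1,\dots,J\}$, sum this inequality over
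\[
(i,j)=\bigl((n-1-l+\sigma)b,\ l+\tau\bigr),\qquad l=0,\dots,n-1.
\]
The left side telescopes to $\Psi(\sigma b,n+\tau)-\Psi((n+\sigma)b,\tau)$. The subtracted term is zero, because $nb\ge E$.

Now average over the shifts. For fixed $l$ and $\tau$, the differences $u(i,j)-u(i+Rb,j)$ telescope in $\sigma$ and have mean at most $Rm/J$.
For fixed $l$ and $\sigma$, the terms $\Delta(i,j)$ telescope in $\tau$ and have mean at most $m\ell/J$. Both $nb$ and $n\ell$ are at most $Cm$ for large $m$.
Hence some shift satisfies
\[
\Psi(\sigma b,n+\tau)\le Cm^2\frac RJ+\frac{nm^2}{R^2}+o(m^2)\le Ck^{-2}m^2+o(m^2).
\]
The $\sigma b$ columns and the $\tau$ extra samples have total entropy at most $Jbm+Jm\ell\le Cm^2J/n=Ck^{-2}m^2$. Therefore
$\Psi(0,n)\le Ck^{-2}m^2+o(m^2)$ as well. Finally,
\[
H(X_1,\dots,X_n)=I(P;X_1,\dots,X_n)+H(X_1,\dots,X_n\mid P)=mE-\Psi(0,n)+n\ell\,\Ex[\rank P].
\]
Here $mE=n\ell(m-E)+o(m^2)$ by the choice of $q$, and $\Ex[\rank P]\ge E-o(m)$ by Lemma~\ref{lem:modq}. Since $mn\ell\ge cm^2$, the claim follows.
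\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:place}]
Lemma~\ref{lem:count} gives the lower bound. For the upper bound we may pass to a subsequence on which $m/L_\delta\to\lambda\in[0,\infty]$. One
prefactor per frequency gives $E_\delta\le m$, and the prefactors $2\delta(1,3,9,\dots)$ give $E_\delta\le L_\delta+2$. This settles $\lambda=0$ and $\lambda=\infty$.

Otherwise fix $0<\varepsilon<\lambda$ and let $E=\lceil(1+\varepsilon)\Phi(m,L_\delta)\rceil$. Then $E/m\to(1+\varepsilon)/(1+\lambda)\in(0,1)$, which fixes a value of
$\theta$, and $\kappa E\ge(1+\varepsilon)L_\delta$. Let $n=k^{10}$ and $n'=n-2k^9$, with $k$ fixed and so large that $(1-2/k)(1+\varepsilon)>1$. With $q$ as in
Section~\ref{sec:entropy}, we have $Q:=q^{n'}\ge N/\delta$ for large $m$.

\emph{Hashing the rows.} Let $Y_1,\dots,Y_m\in\F_q^n$ be the rows of the matrix $(X_1,\dots,X_n)$. Let $\mu_i$ be the conditional law of $Y_i$
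given the earlier rows $Y_{<i}$, and let $D_i=n\ell-H(Y_i\mid Y_{<i})$. By Proposition~\ref{prop:entropy},
$\sum_iD_i\le(Ck^{-2}+o(1))mn\ell$. Call $y$ \emph{heavy} if $\mu_i(y)>q^{k^9-n}$, and let $\beta_i$ be the total mass of the heavy points. We have
$D_i=\Ex\bigl[\sum_y\mu_i(y)\log_3(q^n\mu_i(y))\bigr]$. The negative terms of this sum total at least $-1$, since $x\log_3x\ge-1$. Hence
\[
\Ex[\beta_i]\le\frac{D_i+1}{k^9\ell}.
\]

Let $G$ be an independent uniform $n\times n'$ matrix over $\F_q$. We use the collision argument of the leftover hash lemma~\cite{ill}. Fix
$Y_{<i}$, and let $\nu$ be the image under $y\mapsto yG$ of the non-heavy part of $\mu_i$. Distinct points collide with probability $q^{-n'}$, so
\[
\Ex_G\sum_{v\in\F_q^{n'}}\bigl(\nu(v)-(1-\beta_i)q^{-n'}\bigr)^2\le q^{k^9-n}.
\]
By the Cauchy--Schwarz inequality, the law of $Y_iG$ given $(G,Y_{<i})$ has expected total variation distance at most
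$\Ex[\beta_i]+q^{-k^9/2}$ from the uniform law.

\emph{Coupling.} Draw $G$ first and then the rows in order. At step $i$, use a maximal coupling of $Y_iG$ with a vector $U_i$ that is uniform in
$\F_q^{n'}$ conditionally on the whole past. Then $U_1,\dots,U_m$ are independent and uniform. Call $i$ \emph{bad} if $U_i\ne Y_iG$. The expected
number of bad indices is at most $Cm/k+o(m)$. By the definition of the samples, there are a digit matrix $P$ and a matrix
$Z\in\F_q^{E\times n'}$ such that $Y_iG$ is row $i$ of $PZ$ for every $i$.

\emph{Carries.} Represent residues by $0,\dots,q-1$, and index the $n'$ digits by $l=0,\dots,n'-1$. The integers $a_i=\sum_lU_{il}q^l$ are independent
and uniform in $\{0,\dots,Q-1\}$. We may therefore realise the frequencies as $\omega_i=(a_i+\xi_i)N/Q$, with independent $\xi_i$ uniform in $[0,1)$.
If $i$ is not bad, then $U_{il}=\sum_jP_{ij}Z_{jl}+qe_{il}$ with integers $|e_{il}|\le E$. Consequently
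\[
a_i=\sum_{j=1}^EP_{ij}\Bigl(\sum_lZ_{jl}q^l\Bigr)+\sum_le_{il}\,q^{l+1}.
\]
Take as prefactors the $E$ numbers $(N/Q)\sum_lZ_{jl}q^l$, and the numbers $(N/Q)q^{l+1}3^s$ for $0\le l<n'$ and $0\le s<\lceil\log_3(2E+1)\rceil$.
Writing each $e_{il}$ in balanced ternary shows that $a_iN/Q$ is a model line. It is within $N/Q\le\delta$ of $\omega_i$. For every bad $i$, add the
prefactor $\omega_i$.

By Markov's inequality,
\[
\Pr\bigl[E_\delta(\bw)>E+2\varepsilon m\bigr]\le\frac C{k\varepsilon}+o(1).
\]
The left side does not depend on $k$, and $k$ can be arbitrarily large, so the left side tends to zero. As $m=O(\Phi(m,L_\delta))$ and
$\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:fit}}
\label{app:fit}

We work on the event of Lemma~\ref{lem:target}, so that $\|h\|^2=(\frac12+o(1))mA^2$. A \emph{cutoff} is a fixed even smooth function $\chi$
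with $0\le\chi\le1$ and support inside $(-\pi,\pi)$. Its transform $\widehat\chi$ is real and even, and it decays faster than every power. We
call a quantity \emph{negligible} if it is $O(N^{-C})$ for every $C$. Since $1/N\le A\le C$, negligible errors do not affect any estimate below.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Upper bound.} Fix $\rho'\in(\rho,1)$, and let $m'=\lceil\rho'm\rceil$ and $\delta=1/\log N$. By Theorem~\ref{thm:place}, $(1+o(1))\Phi(m',L)$
prefactors give lines $\nu_i=\bt_i\cdot\ba$ with $|\nu_i-\omega_i|\le\delta$ for all $i\le m'$. Choose them as functions of the frequencies alone.
Write $\bt_i=\mathbf b_i-\mathbf a_i$ with $\mathbf a_i,\mathbf b_i\in\{0,1\}^E$. Prepare the state
\[
\frac1{\sqrt{2m'}}\sum_{i\le m'}\bigl(|i,0,\mathbf a_i\rangle+|i,1,\mathbf b_i\rangle\bigr),
\]
apply $e^{-i\alpha_jxZ/2}$ to qubit $j$ of the last register, and measure
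\[
M=m'A\sum_{i\le m'}\bigl(e^{i\varphi_i}|i,0,\mathbf a_i\rangle\langle i,1,\mathbf b_i|+e^{-i\varphi_i}|i,1,\mathbf b_i\rangle\langle i,0,\mathbf a_i|\bigr).
\]
The output is $f=A\sum_{i\le m'}\cos(\nu_ix+\varphi_i)$. The gain is $m'A$. By Lemma~\ref{lem:target} it is at most $CK_0$, and it equals
$\rho'+o(1)<1$ if $m=o(\log N)$. Given the frequencies, the differences $\cos(\nu_ix+\varphi_i)-\cos(\omega_ix+\varphi_i)$ are independent, centred and
bounded by $\pi\delta$. Hence $\|f/A-g_{[m']}\|^2$ has expectation at most $\pi^2\delta^2m=o(m)$. By Lemma~\ref{lem:target}(i), w.h.p.\
$R^2=\rho'+o(1)$. Now let $\rho'$ decrease to $\rho$.

\emph{Lower bound.} Fix $\gamma\in(0,\rho)$ and a cutoff $\chi$. Consider any circuit with $E\le L$, gain at most $N$ and $R^2\ge\rho$. Let $I$ be the set
of indices $i$ for which $\omega_i$ is farther than $N^\gamma$ from every model line. The model lines are symmetric about zero, so the same holds for
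$-\omega_i$. Equation~\eqref{eq:model} has at most $N$ terms, each with $|c_{\bt}|\le N$. Thus $\langle\chi fg_I\rangle$ is negligible, and
Lemma~\ref{lem:target}(i) gives
\[
A\Bigl(\tfrac12\langle\chi\rangle|I|-o(m)\Bigr)\le\langle\chi(h-f)g_I\rangle\le\|h-f\|\,\|g_I\|\le\sqrt{1-\rho}\;\|h\|\sqrt{\tfrac12|I|+o(m)}.
\]
It follows that $\langle\chi\rangle^2|I|\le(1-\rho+o(1))m$. If $\langle\chi\rangle$ is close enough to one, we conclude that
\begin{equation}
\text{at least $(\rho-\gamma)m$ target lines lie within $N^\gamma$ of a model line.}
\label{eq:near}
\end{equation}
Lemma~\ref{lem:count} with $\delta=N^\gamma$ gives $E\ge(1-\gamma)\Phi\bigl((\rho-\gamma)m,(1-\gamma)L\bigr)$, w.h.p.\ for all such circuits at once. Circuits
with $E>L$ satisfy this bound trivially. Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
\emph{(a)} The assumptions imply $K_0\to\infty$, so $m/\log N\to\infty$ and $mA\ge c\sqrt{m/\log N}$. Adding gates with prefactor zero, we may assume
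$E=\lfloor(1-\eta)\log_2N\rfloor$. Fix a cutoff $\chi$ and put $\gamma=\eta/5$. Constants may depend on $\chi$ and $\eta$.

\emph{Reduction to a matrix norm.} Round $\ba$ to a nearest integer vector $\tilde\ba$, and let
\[
S=\bigl\{\mathbf a\cdot\tilde\ba+l:\ \mathbf a\in\{0,1\}^E,\ l\in\Z,\ |l|\le N^\gamma\bigr\},\qquad|S|\le3N^{1-\eta+\gamma}.
\]
Expand $\chi\psi=\sum_{k\in\Z}\psi_ke^{ikx}$ on the window, so that $\sum_k\|\psi_k\|^2\le1$. By Eq.~\eqref{eq:state},
$\psi_k=\sum_{\mathbf a}\widehat\chi(k-\mathbf a\cdot\ba)v_{\mathbf a}$. Every integer outside $S$ is at distance at least $N^\gamma-E$ from all $\mathbf a\cdot\ba$.
Hence $\sum_{k\notin S}\|\psi_k\|$ is negligible.

Let $\tilde\chi(\xi)$ equal $\widehat\chi(\xi)$ for $|\xi|\le N^\gamma$ and zero otherwise. Define Hermitian matrices indexed by $S$,
\[
B_i(k,k')=\tfrac12\bigl(e^{i\varphi_i}\tilde\chi(k-k'-\omega_i)+e^{-i\varphi_i}\tilde\chi(k-k'+\omega_i)\bigr).
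\]
For $I\subseteq[m]$ we have $\langle\chi^3fg_I\rangle=\sum_{k,k'}\widehat{\chi g_I}(k-k')\,\psi_k^\dagger M\psi_{k'}$. Up to a negligible error, this is the
quadratic form of $(\sum_{i\in I}B_i)\otimes M$ at the vector $(\psi_k)_{k\in S}$. Therefore
\begin{equation}
|\langle\chi^3fg_I\rangle|\le K\Bigl\|\sum_{i\in I}B_i\Bigr\|+O(N^{-10}).
\label{eq:norm}
\end{equation}

Let $S_i$ be the set of $k\in S$ for which $k+\omega_i$ or $k-\omega_i$ is within $N^\gamma$ of $S$, and let $\Pi_i$ be the coordinate projection onto
$S_i$. The matrix $B_i$ is supported on $S_i\times S_i$, and its absolute row sums are bounded by a constant. Hence
$-C\Pi_i\preceq B_i\preceq C\Pi_i$ and $B_i^2\preceq C\Pi_i$. Writing $\deg(I)=\max_{k\in S}\#\{i\in I:k\in S_i\}$, we get
\begin{equation}
\Bigl\|\sum_{i\in I}B_i\Bigr\|\le C\deg(I),\qquad\Bigl\|\sum_{i\in I}B_i^2\Bigr\|\le C\deg(I).
\label{eq:deg}
\end{equation}
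For fixed $S$ and $k$, the event $k\in S_i$ depends only on $\omega_i$. Its probability is at most $4N^{\gamma-1}|S|\le p:=N^{-\eta/2}$.

\emph{Counting the prefactors.} The prefactors are unbounded, but only their small combinations matter. Define the \emph{pattern} of $\tilde\ba$ as
the set of pairs $(\bt,\bt\cdot\tilde\ba)$ with $\bt\in\{-1,0,1\}^E$ and $|\bt\cdot\tilde\ba|\le3N$. A pattern is determined by a maximal linearly
independent family of its digit vectors, together with their values. Indeed, values on the span follow by linearity, and digit vectors outside
the span do not occur. So there are at most $(3^E(6N+1)+1)^E\le N^{3E}$ patterns.

If $\tilde\ba$ and $\tilde\ba'$ have the same pattern, then $\mathbf a\cdot\tilde\ba+l\mapsto\mathbf a\cdot\tilde\ba'+l$ is a well-defined bijection between
their sets $S$. This map and its inverse preserve all differences of absolute value at most $2N$. Only such differences enter $B_i$ and $S_i$, so these
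agree up to relabelling. It thus suffices to treat one representative of each pattern. We claim that w.h.p.\ every pattern admits a set $I$ with
\begin{equation}
|I|=m-o(m),\qquad K\Bigl\|\sum_{i\in I}B_i\Bigr\|=o(mA).
\label{eq:goal}
\end{equation}

\emph{The case $m\le N^{\eta/4}$.} Let $s=\lceil8/\eta\rceil$. A \emph{star} is a set of $s$ indices $i$ whose sets $S_i$ have a common point. Disjoint
sets of indices involve independent frequencies. For a given pattern, the probability that $3E+1$ disjoint stars exist is therefore at most
\[
\bigl(|S|\,(mp)^s\bigr)^{3E+1}\le N^{-3E-1}.
\]
So w.h.p.\ no pattern has that many. Obtain $I$ by deleting a maximal family of disjoint stars from $[m]$. This removes at most $3Es=o(m)$
indices and leaves $\deg(I)<s$. By Eq.~\eqref{eq:deg}, $K\|\sum_{i\in I}B_i\|=O(K)=o(mA)$.

\emph{The case $m>N^{\eta/4}$.} Take $I=[m]$ and put $d=mN^{-\eta/5}$. Then $d\ge6mp$ and $d\ge N^{\eta/20}$. By Chernoff's inequality, a given point lies
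in more than $d$ of the sets $S_i$ with probability at most $2^{-d}$. Hence w.h.p.\ $\deg([m])\le d$ for all patterns. Adding $\pi$ to $\varphi_i$
changes the sign of $B_i$. We can thus condition on the frequencies and on the phases modulo $\pi$, and apply (F6) with $\sigma^2=Cd$. For a large
constant $C'$, a given pattern has $\|\sum_iB_i\|>C'\sqrt d\log N$ with probability at most $N^{-3E-1}$. So w.h.p., for all patterns,
\[
\frac{K\|\sum_iB_i\|}{mA}\le CK(\log N)^{3/2}N^{-\eta/10}\to0 .
\]
This proves Eq.~\eqref{eq:goal} in both cases.

\emph{The fit.} By Eqs.~\eqref{eq:norm} and~\eqref{eq:goal} and Lemma~\ref{lem:target}(i),
\[
\|f-Ag_I\|^2\ge\langle\chi^3(f-Ag_I)^2\rangle\ge A^2\langle\chi^3g_I^2\rangle-2A\langle\chi^3fg_I\rangle\ge\bigl(\langle\chi^3\rangle-o(1)\bigr)\|h\|^2.
\]
The same lemma gives $\|h-Ag_I\|=o(\|h\|)$. Hence w.h.p.\ all the circuits in question have $R^2\le1-\langle\chi^3\rangle+o(1)$. The cutoff can be chosen
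with $\langle\chi^3\rangle$ arbitrarily close to one.

\emph{(b)} Let $D=2^E\ge N\log^2N$. The gates $e^{-i2^jxZ/2}$, $0\le j<E$, applied to $|+\rangle^{\otimes E}$, prepare
$\psi(x)=D^{-1/2}\sum_{k<D}e^{ikx}|k\rangle$ up to a phase. The states $\psi(y_l)$ with $y_l=-\pi+2\pi l/D$, $0\le l<D$, form an orthonormal basis. The
observable $M=\sum_lh(y_l)\psi(y_l)\psi(y_l)^\dagger$ has norm at most one, and
\[
f(x)=\sum_lh(y_l)\,w_l(x),\qquad w_l(x)=\frac{\sin^2(D(x-y_l)/2)}{D^2\sin^2((x-y_l)/2)},\qquad\sum_lw_l(x)=1 .
\]
Put $\tau=1/(N\log N)$. The points $y_l$ at circular distance at least $\tau$ from $x$ have total weight $O(1/(D\tau))$. For $|x|\le\pi-\tau$, the bound on
$h'$ in Lemma~\ref{lem:target} gives $|f(x)-h(x)|\le CN\tau+C/(D\tau)=O(1/\log N)$. Elsewhere $|f-h|\le2$. So $\|f-h\|^2=O(1/\log^2N)$, whereas
$\|h\|^2\ge cK_0^2/m\ge c/\log N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
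Under the assumptions of Theorem~\ref{thm:small}, its part~(b) already uses fixed prefactors, and part~(a) gives the lower bound. Under those of
Theorem~\ref{thm:large}, use the circuit from its proof with the fixed prefactors $2\delta(1,3,9,\dots)$, where $\delta=1/\log N$. This takes
$L+O(\log\log N)$ gates. Conversely, let $\gamma\in(0,\rho)$ and fix at most $(1-2\gamma)L$ prefactors. The expected number of target lines within $N^\gamma$ of a
model line is at most $2m\,3^EN^{\gamma-1}\le2mN^{-\gamma}$. So w.h.p.\ Eq.~\eqref{eq:near} fails, and no choice of unitaries and observable of gain at
most $K$ reaches $R^2\ge\rho$. Let $\gamma\to0$.
\end{proof}

\end{document}
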